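\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Near-Optimal Q-Learning for the Gittins Index from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The QGI algorithm of Dhankhar, Mishra and Bodas learns the Gittins indices of an unknown Markovian arm through the retirement formulation, and their main theorem states that it converges asymptotically. We give finite-time guarantees for finite irreducible arms with rewards in $[0,1]$. Let $H$ be the effective horizon, $\mm$ the smallest stationary probability, $\thit$ the largest mean hitting time, and $\Lambda\le\min\{H,\thit\}$ the larger of $1$ and the span of the arm's value function. With suitable learning rates, QGI finds all indices to accuracy $\eps$ in $\tO(H\Lambda/(\mm\eps^2)+H\thit)$ pulls. On a three-state arm with $\Lambda=1$ and tables initialized at $H/2$, no deterministic learning rates remove the factor $H$. We then keep the Q-update of QGI, run it in epochs, and move the retirement value by the sign of its error estimate. This algorithm needs $\tO(\Lambda/(\mm\eps^2)+\thit)$ pulls and no knowledge of these parameters. The bound is uniform in the discount factor, and in the worst case each of its terms is necessary for every estimator, up to logarithmic factors. We apply it to scheduling jobs with unknown bounded service times.
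\end{abstract}

\begin{IEEEkeywords}
Multi-armed Bandits, Gittins Index, Q-learning, Sample complexity, Job scheduling
\end{IEEEkeywords}

\section{Introduction}
In a Markovian multi-armed bandit, a decision maker repeatedly advances one of several Markov chains and collects its reward, while the other chains wait. Gittins and Jones showed that discounted reward is maximized by attaching an index to each state and always advancing a chain of largest index \cite{GJ}. Whittle described this index through the lump sum at which one is indifferent between playing an arm and retiring \cite{Whittle}.

When the transition probabilities are unknown, the indices must be learned from the pulls. Duff did so by Q-learning on a restart problem \cite{Duff}. Two-timescale methods were later developed for the Whittle index \cite{AB,Robledo}, with a finite-time analysis of a neural version in \cite{XL}. Model-based methods are studied in \cite{GGK,BLINQ}. Dhankhar, Mishra and Bodas \cite{DMB} introduced QGI, which couples Q-learning for optimal stopping \cite{TVR} with a slowly moving retirement value. Their Theorem~1 states that the Q-values and indices converge when the two learning rates satisfy the Robbins--Monro conditions and their ratio vanishes. It gives no rate.

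The sharpest related rates come from general reinforcement learning. We quote them on the scale of the index, where an error $\eps$ corresponds to an error $H\eps$ in the value function, with $H=1/(1-\gamma)$ for discount factor $\gamma$. Along one trajectory, and for $\eps\le1/H$, ordinary Q-learning needs $\tO(H^2/(\mm\eps^2))$ samples plus a transient, and the power of $H$ is tight \cite{LiQ}. Peng recently reduced the transient to one hitting time of the reversed chain \cite{PengQ}. For aperiodic chains and the same range of $\eps$, variance reduction gives $\tO(H/(\mm\eps^2)+Ht_{\mathrm{mix}}/\mm)$ \cite{LiAsync}. For TD learning, where there is no maximization, Peng obtained $\tO(H/(\mm\eps^2))$ plus a hitting time \cite{PengTD}. Bounds that replace $H$ by a span are known when a simulator can sample any state at will \cite{ZC,CLZ}.

In this work we reach the span rate for Gittins indices along the arm's own trajectory. We use the last iterate of the plain Q-update, without a simulator, a stored model or variance reduction. We know of no earlier result of this kind. For finite irreducible arms with rewards in $[0,1]$, each with its own table, our contributions are the following.
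\begin{itemize}
\item We bound the error of QGI in finite time, for a constant Q-learning rate and without timescale separation (Theorem~\ref{thm:qgi}).
\item We exhibit a three-state arm on which QGI, initialized at $H/2$ with $H\ge20$, has bias $\Omega(\min\{1,\sqrt{H/T}\})$ after $T$ pulls under all deterministic learning rates (Theorem~\ref{thm:bias}).
\item Our main result is that a sign-based variant, SGI, learns all indices in $\tO(\Lambda/(\mm\eps^2)+\thit)$ pulls (Theorem~\ref{thm:main}). For $\gamma\ge1/2$ and $\eps\le1/100$, neither term can be improved in the worst case beyond logarithmic factors (Theorem~\ref{thm:minimax}).
\item For jobs of bounded size, we obtain a learning guarantee that does not depend on the discount factor (Corollary~\ref{cor:jobs}).
\end{itemize}

Several ingredients are borrowed. Bisection on the retirement value is the classical calibration method \cite{Edwards}, and simulation-based root finding for the index appears in \cite{Baas}. Repeated halving of the learning rate was analyzed for least squares in \cite{Ge}. Paying for variance with a squared value function is the total-variance idea of \cite{Azar}, which \cite{PengQ} combines with deterministic envelopes. The backward token in the proof of Theorem~\ref{thm:bias} resembles the reverse particle of \cite{PengTD,PengQ}. The new tool is an exponential potential that telescopes along the trajectory and controls sampling noise, maximization bias and waiting times together (Lemma~\ref{lem:key}).

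Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:qgi} and~\ref{sec:sgi} treat QGI and SGI, and Section~\ref{sec:jobs} turns to scheduling. The theorems are proved in the Appendix.

\section{Preliminaries on the Gittins index}\label{sec:prelim}
Consider an arm with state space $\mathcal S$ of size $N$. At its pull number $n=0,1,\dots$, it moves from $s_n$ to $s_{n+1}$ and pays $R_n\in[0,1]$. Given the history $\mathcal F_n$, the law of $(R_n,s_{n+1})$ depends only on $s_n$. Write $P$ for the transition matrix and $r$ for the mean reward. For $\gamma\in(0,1)$, the Gittins index of state $x$ is
\[
G(x)=\sup_{\sigma\ge1}\frac{\E_x\sum_{n<\sigma}\gamma^nR_n}{\E_x\sum_{n<\sigma}\gamma^n}\in[0,1],
\]
where $\sigma$ ranges over stopping times.

Each arm keeps its own table and counts time in its own pulls. Since passive arms are frozen, the trajectory of an arm can be drawn in advance, and the selection rule only decides when it is revealed. Our bounds therefore hold under epsilon-greedy or any other selection rule, and it suffices to study one arm.

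We assume throughout that $P$ is irreducible, which is the condition for every state to be visited infinitely often. The chain may be periodic and may start anywhere. Let $\mu$ be its stationary law and $\tau_z=\min\{n\ge1:s_n=z\}$. Let $V=(I-\gamma P)^{-1}r$ be the value of pulling forever. Define
\[
\mm=\min_s\mu(s),\qquad \thit=\max_{y,z}\E_y\tau_z,\qquad \Lambda=\max\{1,\ \max V-\min V\}.
\]
Since $\E_s\tau_s=1/\mu(s)$, we have $N\le1/\mm\le\thit$. Lemma~\ref{lem:span} shows that $\Lambda\le\min\{H,\thit\}$.

For a budget of $T\ge2$ pulls and a failure probability $\delta\in(0,1)$, put $\ell=\ln(NT^3/\delta)$. The notation $\tO$ hides powers of the logarithms of $1/\delta$ and of the displayed parameters.

\section{QGI: Finite-time behavior}\label{sec:qgi}
\textbf{The retirement formulation}: Suppose that one may retire at any time for a payment $M$. The value of pulling at least once more is the unique solution of
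\begin{equation}\label{eq:bellman}
Q_M(s)=r(s)+\gamma\sum_yP(s,y)\max\{Q_M(y),M\}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:surplus}
Q_M(s)-M=\sup_{\sigma\ge1}\E_s\sum_{n<\sigma}\gamma^n\big(R_n-(1-\gamma)M\big).
\end{equation}
Thus $Q_M(x)-M$ is strictly decreasing in $M$ and vanishes at $M^*(x)=HG(x)$ \cite{Whittle}. We write $q^x=Q_{M^*(x)}$, so that $q^x(x)=M^*(x)$.

\textbf{The QGI algorithm}: After each pull, QGI \cite{DMB} performs two updates for every reference state $x$:
\begin{align}
Q^x_{n+1}(s_n)&=(1-\alpha(n))Q^x_n(s_n)+\alpha(n)\big(R_n+\gamma\max\{Q_n^x(s_{n+1}),M_n(x)\}\big),\label{eq:Q}\\
M_{n+1}(x)&=M_n(x)+\beta(n)\big(Q^x_{n+1}(x)-M_n(x)\big).\label{eq:M}
\end{align}
The other entries are unchanged. The following bound requires no relation between the two learning rates.

\begin{theorem}\label{thm:qgi}
Start QGI with all entries in $[0,H]$. Let $\alpha(n)=\alpha\in(0,1]$, and let $\beta(n)\in[0,1]$ be a sequence in which any $b$ consecutive terms sum to at least $1$. Put $t=b+\lceil\max\{4/(\alpha\mm),\,32\ell\thit\}\rceil$. With probability at least $1-\delta$, for all $n\le T$ and $x,s\in\mathcal S$,
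\[
(1-\gamma)\max\big\{|M_n(x)-M^*(x)|,\ |Q_n^x(s)-q^x(s)|\big\}\le\max\Big\{64\sqrt{\alpha\Lambda\ell},\ 2e^{-\lfloor n/t\rfloor/(32H)}\Big\}.
\]
\end{theorem}

With $\alpha=\eps^2/(4096\Lambda\ell)$ and any constant $\beta\in[\alpha\mm,1]$, accuracy $\eps$ is reached after $\tO(H\Lambda/(\mm\eps^2)+H\thit)$ pulls.

\subsection{Elementary example}
Take three states $x,y_1,y_2$. From $x$ the arm pays $1/4$ and moves to $y_1$ or $y_2$ with equal probability. From $y_i$ it returns to $x$ and pays $0$ or $1/2$ with equal probability. All indices equal $1/4$, and $\Lambda=1$, $\mm=1/4$, $\thit=4$.

\begin{theorem}\label{thm:bias}
Let $H\ge20$. Run QGI on this arm from $s_0=x$, with all entries initialized at $H/2$. For all deterministic sequences $\alpha(n),\beta(n)\in[0,1]$ and every $T\ge1$,
\[
(1-\gamma)\E M_T(x)-G(x)\ge\frac1{300}\min\Big\{1,\sqrt{H/T}\Big\}.
\]
\end{theorem}

So the leading term obtained from Theorem~\ref{thm:qgi} is tight on this arm, up to logarithms. The bound concerns the bias and is nonincreasing in $T$, so it also applies to every deterministic weighted average of $M_1(x),\dots,M_T(x)$.

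\section{SGI: Sign-based Q-learning for the Gittins index}\label{sec:sgi}
The maximum in \eqref{eq:Q} turns fluctuations into an upward bias. Update \eqref{eq:M} feeds this bias back through the retirement value, so that it is collected about $H$ times. SGI breaks the feedback by holding $M(x)$ fixed during an epoch and then using only the sign of $Q^x(x)-M(x)$. Within an epoch the learning rate is halved repeatedly. Large rates carry information over long paths, and small rates remove the remaining noise. We use the convention $\operatorname{sgn}(0)=1$.

\begin{algorithm}[H]
\caption{SGI for one arm}
\begin{algorithmic}[1]
\REQUIRE Discount factor $\gamma$, integer $J\ge1$
\STATE $M(x)\leftarrow H/2$ for all $x$
\FOR{epoch $i=0$ \TO $J-1$}
\STATE $\eps_i\leftarrow2^{-3-\lfloor i/2\rfloor}$, and $Q^x(s)\leftarrow M(x)$ for all $x,s$
\FOR{phase $j=0$ \TO $J-1$}
\STATE At each of the next $2^J$ pulls, apply \eqref{eq:Q} for all $x$ with learning rate $\eps_i2^{-j-3}$
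\ENDFOR
\STATE $M(x)\leftarrow M(x)+H\eps_i\operatorname{sgn}\big(Q^x(x)-M(x)\big)$ for all $x$
\ENDFOR
\RETURN $\widehat G=(1-\gamma)M$
\end{algorithmic}
\end{algorithm}

The parameter $J$ only fixes the budget, which is $T=J^22^J$ pulls.

\begin{theorem}\label{thm:main}
Suppose that $2^J\ge24\ell\thit$, and put $\bar\eps=\sqrt{3072\Lambda\ell/(\mm2^J)}$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] The output satisfies
\[
\max_x|\widehat G(x)-G(x)|\le8\bar\eps\le444\,\log_2(T)\sqrt{\frac{\Lambda\ell}{\mm T}}.
\]
\item[(b)] At the end of each epoch $i$ with $\eps_i\ge\bar\eps$, for all $x$ and $s$,
\[
(1-\gamma)\max\big\{|M(x)-M^*(x)|,\ |Q^x(s)-q^x(s)|\big\}\le4\eps_i.
\]
\end{enumerate}
In particular, for every $\eps\in(0,1]$, a budget of $T=\tO\big(\Lambda/(\mm\eps^2)+\thit\big)$ pulls gives all indices to accuracy $\eps$.
\end{theorem}

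Both terms are smaller by a factor $H$ than those obtained for QGI. Since $\Lambda\le\thit$, the budget for a fixed arm stays bounded as $\gamma\uparrow1$.

The theorem also yields almost sure convergence with a rate. Run SGI for $J=1,2,\dots$ in succession and take $\delta=(J+1)^{-2}$. By the Borel--Cantelli lemma, almost surely, the latest output after $n$ pulls has error $O(\sqrt{\Lambda\ln^3n/(\mm n)})$ for all large $n$.

There is a saving in space as well. In epoch $i$, each $(1-\gamma)M(x)$ is a multiple of $\eps_i$ in $(0,1)$, and reference states with the same $M(x)$ have identical rows $Q^x$. A run stopped once $\eps_i$ is of order $\eps$ therefore needs $O(N\min\{N,1/\eps\})$ entries, against $N^2$ for QGI.

\subsection{Elementary examples showing optimality}
Call an estimator \emph{reliable} on a set of arms if, on each of them and from any initial state, it uses $T$ pulls and returns all indices within $\eps$ with probability at least $3/4$.

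\begin{theorem}\label{thm:minimax}
Let $\gamma\ge1/2$ and $0<\eps\le1/100$.
\begin{enumerate}
\item[(a)] For $2\le L\le H$ and $0<\rho\le1$, there are two irreducible three-state arms with $\Lambda\le L$, $\mm\ge\rho/6$ and $\thit=O(L/\rho)$ on which reliability requires $T\ge L/(5000\rho\eps^2)$.
\item[(b)] For $0<p\le1/2$, there are two irreducible three-state arms with $\Lambda=1$, $\mm=1/4$ and $\thit=\Theta(1/p)$ on which reliability requires $T\ge1/(2p)$.
\end{enumerate}
\end{theorem}

\section{Application in Scheduling}\label{sec:jobs}
In the scheduling model of \cite{Duff,DMB}, a batch of preemptive jobs is served to completion in each episode. The state of a job is its age, and the job pays $1$ when it finishes. Fix one position in the batch. Suppose that its sizes in successive episodes are independent copies of $S\in\{1,\dots,S_{\max}\}$, where $S_{\max}$ is known and $p_*=\Prob(S=S_{\max})>0$.

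\begin{corollary}\label{cor:jobs}
With probability at least $1-\delta$, SGI learns the indices of all ages to accuracy $\eps\in(0,1]$ from $\tO(\E S/(p_*\eps^2))$ units of service given to this position. The bound does not depend on $\gamma$.
\end{corollary}

\begin{proof}
Join successive jobs into one chain through a fictitious state $\dagger$. It is entered on completion, pays $-1$, and leads to age $0$. For $M\in[0,H]$, let $w(a)\le1$ be the surplus \eqref{eq:surplus} of a single job of age $a$. Put $w(\dagger)=-1-(1-\gamma)M+\gamma w(0)^+\le0$. Then $M+w$ solves \eqref{eq:bellman} for the joined chain, so the indices of the ages are unchanged.

The nonzero rewards alternate in sign, so $|V|\le1$. Replace each reward $R$ by $(R+1)/2$. This transforms the indices in the same way and gives $\Lambda=1$.

By the renewal-reward theorem, $\mm=p_*/(\E S+1)$. Age $0$ is always reached within $N=S_{\max}+1$ steps. From there, Wald's identity bounds the mean time to reach any state by $1/\mm$. Hence $\thit\le2/\mm$, and Theorem~\ref{thm:main} applies.
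\end{proof}

\section{Conclusion}
Combined with a sign search, the Q-update of QGI learns the Gittins indices of a finite irreducible arm at the optimal worst-case rate, up to logarithms. The original update of the retirement value can cost a factor $H$ in samples. We proved this loss only for $\Lambda=1$, and whether Theorem~\ref{thm:qgi} is tight for larger spans remains open. Tables shared between identical arms, and the deep variant of \cite{DMB}, are outside our analysis.

\appendix

\subsection{Two lemmas on the retirement formulation}
Fix a reference state $x$ and drop it from the notation. Thus $M^*=M^*(x)$, $q=q^x$, $Q_n=Q_n^x$ and $M_n=M_n(x)$. Put $v=(q-M^*)^+$, so that $\max\{q,M^*\}=M^*+v$.

\begin{lemma}\label{lem:span}
We have $-1\le q-M^*\le\Lambda\le\min\{H,\thit\}$. If $y$ minimizes $V$, then $M^*(y)=V(y)$, and $V(s)-V(y)\le\E_s\tau_y$ for all $s$.
\end{lemma}

\begin{proof}
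For $M=V(y)$, the function $V$ solves \eqref{eq:bellman}. Hence $M^*(y)=V(y)$. Also $M^*\ge V(y)$, because $Q_M(x)-M=V(x)-V(y)\ge0$. By the monotonicity of \eqref{eq:surplus}, $q-M^*\le V-V(y)\le\Lambda$. Taking $\sigma=1$ in \eqref{eq:surplus} gives $q-M^*\ge-1$. Finally, $0\le V\le H$, and splitting the rewards at time $\tau_y$ gives $V(s)\le\E_s\tau_y+V(y)$.
\end{proof}

The next lemma is a noisy form of the contraction property of \eqref{eq:bellman}. If the retirement value errs by at most $a$ in one direction and the learning rate is small, then the Q-values soon err by less than $a$ in that direction.

\begin{lemma}\label{lem:key}
Let $\sg\in\{-1,1\}$, $0<\eps\le1$, $a\ge H\eps$, $0<\eta\le\eps/(32\Lambda)$ and $0<\alpha\le\eps/8$. Let $Q_n$ follow \eqref{eq:Q} with constant rate $\alpha$ and any adapted sequence $M_n$. Define
\[
\theta=\frac{\eta(1-\alpha)}{2\alpha},\qquad
\kappa=\min\Big\{\frac{\eta\eps\mm}{32},\frac1{8\thit}\Big\},\qquad
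\Delta_n=\sg(Q_n-q)+3\eta v^2+\frac\eps4-a.
\]
Let $A_n$ be the event that $\sg(M_k-M^*)\le a$ for all $k<n$. If $\Delta_0\le d$ for a constant $d\ge0$, then for all $n\ge\theta d/\kappa$ and $\ell>0$,
\[
\Prob\big(A_n\text{ and }\max_s\Delta_n(s)>\ell/\theta\big)\le e^{-\ell}/\kappa.
\]
\end{lemma}

\begin{proof}
In Steps 1--4, fix $n$ and write $s=s_n$ and $y=s_{n+1}$. We work on $A_{n+1}\in\mathcal F_n$, and $\E_n$ denotes expectation given $\mathcal F_n$.

\emph{Step 1: a pathwise recursion.} Put $B=a-3\eta v^2$, so that $\sg(Q_n-q)\le B+\Delta_n^+$. We claim that
\begin{equation}\label{eq:max}
\sg\big(\max\{Q_n(y),M_n\}-M^*-v(y)\big)\le B(y)+\Delta_n(y)^+.
\end{equation}
For $\sg=1$, we have $Q_n(y)-M^*-v(y)\le Q_n(y)-q(y)$. We also have $M_n-M^*-v(y)\le a-v(y)\le B(y)$, since $3\eta v\le1$. For $\sg=-1$ and $v(y)>0$, the left side is at most $q(y)-Q_n(y)$. For $\sg=-1$ and $v(y)=0$, it is at most $M^*-M_n\le a=B(y)$. This proves \eqref{eq:max}.

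Insert \eqref{eq:max} into \eqref{eq:Q} and use $(1-\gamma)a\ge\eps$. This gives
\begin{equation}\label{eq:rec}
\Delta_{n+1}(s)\le(1-\alpha)\Delta_n(s)+\alpha\Delta_n(y)^++\alpha Z,
\end{equation}
where
\[
Z=\sg\xi-\tfrac34\eps+3\eta\big(v(s)^2-\gamma v(y)^2\big),\qquad \xi=R_n+\gamma(M^*+v(y))-q(s).
\]
When $y=s$ we have $|\xi|\le1$, and hence $Z\ge-2$. Indeed, if $q(s)\ge M^*$, then $\xi=R_n-(1-\gamma)q(s)$ with $0\le q(s)\le H$. Otherwise $\xi=R_n-(q(s)-\gamma M^*)$ with $\gamma M^*\le q(s)<M^*\le H$.

\emph{Step 2: the noise.} Let $p=\gamma(Pv)(s)\in[0,\Lambda]$ and $Y=\gamma v(y)-p$. Then $\E_nY=0$ and $|Y|\le\Lambda$. By \eqref{eq:bellman}, $\xi=R_n-r(s)+Y$ and $v(s)\le1+p$. Therefore $v(s)^2-p^2\le2\Lambda$. Since $\gamma v(y)^2\ge(p+Y)^2$,
\[
\eta Z\le\zeta-3\eta^2Y^2+6\eta^2\Lambda-\tfrac34\eta\eps,\qquad\text{where }\zeta=\eta\sg(R_n-r(s))+\eta(\sg-6\eta p)Y.
\]
We have $\E_n\zeta=0$ and $|\sg-6\eta p|\le19/16$. Thus $|\zeta|\le1/2$ and $\zeta^2\le2\eta^2+3\eta^2Y^2$. Using $\Lambda\ge1$ and $8\eta\Lambda\le\eps/4$, we get $\eta Z\le\zeta-\zeta^2-\eta\eps/2$. The inequality $e^{\zeta-\zeta^2}\le1+\zeta$ holds for $\zeta\ge-1/2$. Together with $2\alpha\le\eps/4$, it gives
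\begin{equation}\label{eq:mgf}
\E_ne^{\eta(Z+2\alpha)}\le e^{-\eta\eps/4}.
\end{equation}

\emph{Step 3: waiting times.} We use Kac's moment bound. From $\tau^j\le j\sum_{i=0}^{\tau-1}(\tau-i)^{j-1}$ and the Markov property, induction gives $\E_{z'}\tau_z^j\le j!\,\thit^{j-1}\E_{z'}\tau_z$ for all states $z,z'$ and all $j\ge1$. Hence $\E_{z'}e^{u\tau_z}\le1+2u\E_{z'}\tau_z$ whenever $0\le u\le1/(2\thit)$.

Let $k(z,z')=\E_{z'}e^{\kappa\tau_z}$ for $z'\ne z$, and $k(z,z)=1$. Then $1\le k\le2$, and conditioning on the first step gives
\begin{equation}\label{eq:off}
\E_nk(z,y)=e^{-\kappa}k(z,s)\qquad(z\ne s).
\end{equation}
By Jensen's inequality and $\E_s\tau_s=1/\mu(s)$,
\begin{equation}\label{eq:on}
\E_nk(s,y)^4\le e^{-4\kappa}\E_se^{4\kappa\tau_s}\le e^{-4\kappa}(1+8\kappa/\mm)\le e^{-4\kappa+\eta\eps/4}.
\end{equation}

\emph{Step 4: the potential.} Put $\phi_n=e^{\theta\Delta_n}$ and
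\[
\Psi_n=\sum_zk(z,s_n)\phi_n(z)-\alpha\phi_n(s_n).
\]
We claim that
\begin{equation}\label{eq:pot}
\Psi_{n+1}\le(1-\alpha)\phi_n(s)\,k(s,y)^2e^{\eta(Z+2\alpha)/2}+\sum_{z\ne s}k(z,y)\phi_n(z)+\alpha.
\end{equation}
Since $\theta\alpha=(1-\alpha)\eta/2$, inequality \eqref{eq:rec} implies
\[
\ln\big(k(s,y)\phi_{n+1}(s)\big)\le(1-\alpha)\Big[\theta\Delta_n(s)+\frac{\eta Z}2+\frac{\ln k(s,y)}{1-\alpha}\Big]+\alpha\big[\theta\Delta_n(y)^+\big].
\]
Convexity of the exponential, with $1/(1-\alpha)\le2$, then gives
\begin{equation}\label{eq:jensen}
k(s,y)\phi_{n+1}(s)\le(1-\alpha)\phi_n(s)k(s,y)^2e^{\eta Z/2}+\alpha\phi_n(y)+\alpha.
\end{equation}
If $y\ne s$, then $\phi_{n+1}(y)=\phi_n(y)$. The term $\alpha\phi_n(y)$ in \eqref{eq:jensen} cancels the term subtracted in $\Psi_{n+1}$, and \eqref{eq:pot} follows.

If $y=s$, it suffices to show that $\phi_{n+1}(s)\le\phi_n(s)e^{\eta(Z+2\alpha)/2}+\alpha$. When $\Delta_n(s)<0$, the same convexity step gives $\phi_{n+1}(s)\le(1-\alpha)\phi_n(s)e^{\eta Z/2}+\alpha$. When $\Delta_n(s)\ge0$, inequality \eqref{eq:rec} gives $\phi_{n+1}(s)\le\phi_n(s)e^{\eta(1-\alpha)Z/2}$, and $(1-\alpha)Z\le Z+2\alpha$ because $Z\ge-2$. This proves \eqref{eq:pot}.

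By Cauchy--Schwarz, \eqref{eq:mgf} and \eqref{eq:on}, we have $\E_n[k(s,y)^2e^{\eta(Z+2\alpha)/2}]\le e^{-2\kappa}$. Combining this with \eqref{eq:off} and \eqref{eq:pot},
\[
\E_n\Psi_{n+1}\le e^{-\kappa}\Psi_n+\alpha\qquad\text{on }A_{n+1}.
\]

\emph{Step 5: conclusion.} The events $A_n$ decrease, and $\Psi_0\le2Ne^{\theta d}$. For $n\ge\theta d/\kappa$,
\[
\E[\Psi_n\mathbf 1_{A_n}]\le2Ne^{\theta d-\kappa n}+\frac{\alpha}{1-e^{-\kappa}}\le2N+\frac{2\alpha}\kappa\le\frac1{2\kappa},
\]
where we used $N\le\thit\le1/(8\kappa)$ and $\alpha\le1/8$. Since $\Psi_n\ge\frac12\max_s\phi_n(s)$, Markov's inequality completes the proof.
\end{proof}

The initial state in the lemma is arbitrary. We may therefore apply it from any deterministic time onward, conditionally on the past, with $a$ determined by that past. Note also that $\eta/(4\alpha)\le\theta\le\eta/(2\alpha)$.

\subsection{Proof of Theorem~\ref{thm:qgi}}
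All entries stay in $[0,H]$, so we may assume that $\eps_*:=32\sqrt{\alpha\Lambda\ell}\le1$. In this proof only, put
\[
\eps_k=\Big(1-\frac1{32H}\Big)^k,\qquad a_k=2H\eps_k,\qquad\eta_k=\frac{32\ell\alpha}{\eps_k}.
\]
Then $a_{k+1}=a_k-\eps_k/16$. Let $k_*$ be the first $k$ with $\eps_k<\eps_*$. For $k<k_*$ we have $\eta_k\le\eps_k/(32\Lambda)$ and $\alpha\le\eps_k/8$.

Fix $x$ and $\sg$. Let $E_k$ be the event that
\[
\sg(M_n-M^*)\le a_k\quad\text{and}\quad\sg(Q_n-q)+3\eta_kv^2\le a_k\qquad\text{for all }kt\le n\le T.
\]
The event $E_0$ is certain, since $H+3\Lambda/32\le2H$.

Let $k<k_*$ with $(k+1)t\le T$. Apply Lemma~\ref{lem:key} from time $kt$, with parameters $\eps_k,a_k,\eta_k$ and $d=\eps_k/4$. The event $E_k$ implies both the initial bound and the events $A_n$ up to time $T$. Here
\[
8\ell/\eps_k\le\theta\le16\ell/\eps_k,\qquad\kappa=\min\{\ell\alpha\mm,1/(8\thit)\},\qquad\theta d/\kappa\le4\ell/\kappa\le t-b.
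\]
So on $E_k$, outside an event of probability at most $Te^{-\ell}/\kappa\le T^2e^{-\ell}/4$,
\begin{equation}\label{eq:stage}
\sg(Q_n-q)+3\eta_kv^2\le a_k-\eps_k/8\qquad\text{for }(k+1)t-b\le n\le T.
\end{equation}

We have $3(\eta_{k+1}-\eta_k)v^2\le3\eta_k\Lambda^2/(31H)\le\eps_k/16$. Hence \eqref{eq:stage} gives the second inequality of $E_{k+1}$.

For the first, let $e_n=\sg(M_n-M^*)-a_k+\eps_k/8$, which is at most $\eps_k/8$ on $E_k$. By \eqref{eq:M} and \eqref{eq:stage} at state $x$, we have $e_{n+1}\le(1-\beta(n))e_n$ for $(k+1)t-b\le n<T$. Any $b$ consecutive factors have product at most $e^{-1}$. So $e_n\le\eps_k/16$ for $n\ge(k+1)t$, and $E_{k+1}$ holds.

A union bound over $x$, $\sg$ and at most $T$ values of $k$ gives total failure probability at most $NT^3e^{-\ell}=\delta$. At time $n$, the event $E_k$ with $k=\min\{\lfloor n/t\rfloor,k_*\}$ bounds the scaled errors by $2\eps_k$, which proves the theorem.\hfill$\square$

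\subsection{Proof of Theorem~\ref{thm:bias}}
Group the pulls $2k$ and $2k+1$ into round $k$. If $T$ is odd, append a pull with both learning rates zero. There are then $k_T=\lceil T/2\rceil$ rounds.

Let $X,Y_1,Y_2,U$ be the current values of $Q(x),Q(y_1),Q(y_2),M$ minus their common target $H/4$. All four start at $H/4$. Put $a_k=\alpha(2k)$ and $c_k=\alpha(2k+1)/2$. Round $k$ draws independent uniform variables $I\in\{1,2\}$ and $\xi\in\{\pm1/4\}$, and performs
\[
X\leftarrow(1-a_k)X+a_k\gamma\max\{Y_I,U\},\qquad
Y_I\leftarrow(1-2c_k)Y_I+2c_k\big(\xi+\gamma\max\{X,U\}\big)
\]
in this order. Each of these updates is followed by $U\leftarrow(1-\beta)U+\beta X$, with the current rate $\beta$.

\emph{Step 1: fluctuations.} Let $D_k$ be the value of $Y_1-Y_2$ at the start of round $k$. For $0\le j<k$, put $\pi_{jk}=c_j\prod_{j<i<k}(1-c_i)$. We show that
\begin{equation}\label{eq:fluct}
\delta_k:=\E|D_k|\ge\frac14\Big(\sum_{j<k}\pi_{jk}^2\Big)^{1/2}.
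\end{equation}
Let $\chi_k=\xi$ if $I=1$ and $\chi_k=-\xi$ if $I=2$. This variable is independent of $I$ and of the past. Given the past, the maximum in the second update is a nondecreasing $1$-Lipschitz function of $Y_I$, and the function is the same for both values of $I$. Averaging over $I$ therefore gives
\[
\E[D_{k+1}\mid\mathcal F_{2k},\chi_k]=\psi_kD_k+2c_k\chi_k
\]
for some $\mathcal F_{2k}$-measurable $\psi_k\in[1-c_k,1]$.

If $f$ is even and convex, then so is $\bar f(d)=\E f(d+2c_k\chi_k)$, and $\bar f$ is nondecreasing in $|d|$. Jensen's inequality gives $\E f(D_{k+1})\ge\E\bar f((1-c_k)D_k)$. By induction from $D_0=0$, we obtain $\E f(D_k)\ge\E f(\sum_j2\pi_{jk}\chi_j)$ for all such $f$. Take $f=|\cdot|$. Khintchine's inequality for independent fair signs, $\E|\sum_j\pm\pi_j|\ge(\sum_j\pi_j^2/3)^{1/2}$, yields \eqref{eq:fluct}.

\emph{Step 2: the means.} Let $\bar x,\bar y,\bar u$ be the current means of $X$, $(Y_1+Y_2)/2$ and $U$. We use $\max\{Y_1,U\}+\max\{Y_2,U\}\ge\max\{Y_1,Y_2\}+U$ and $\max\{X,U\}\ge U$. The three kinds of update then satisfy
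\[
\bar x_{\rm new}\ge(1-a_k)\bar x+a_k\gamma\Big(\frac{\bar y+\bar u}2+\frac{\delta_k}4\Big),\qquad
\bar y_{\rm new}\ge(1-c_k)\bar y+c_k\gamma\bar u,\qquad
\bar u_{\rm new}=(1-\beta)\bar u+\beta\bar x.
\]
The coefficients are deterministic and nonnegative. We unroll these relations with an auxiliary token that starts at $\mathsf U$ and passes through the updates in reverse order.
\begin{itemize}
\item At a $U$-update, a token at $\mathsf U$ moves to $\mathsf X$ with probability $\beta$.
\item At the $X$-update of round $k$, a token at $\mathsf X$ \emph{fires} with probability $a_k$. It then moves to $\mathsf U$ or $\mathsf Y$ with equal probability. A firing that leads to $\mathsf Y$ is an \emph{entrance}.
\item At the $Y$-update of round $k$, a token at $\mathsf Y$ fires with probability $c_k$, and then moves to $\mathsf U$.
\end{itemize}
Number the firings $f=1,\dots,\nu$ in the order the token meets them, and let $k(f)$ be the round of firing $f$. A firing from $\mathsf X$ collects $\gamma^f\delta_{k(f)}/4$ and is an entrance with probability $1/2$. Hence the final mean satisfies
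\begin{equation}\label{eq:token}
\bar u\ge\frac H4\E\gamma^\nu+\frac12\E\sum_{f\text{ entrance}}\gamma^f\delta_{k(f)}.
\end{equation}

\emph{Step 3: counting entrances.} If $\E\gamma^\nu\ge1/4$, then $\bar u\ge H/16$ and we are done. Otherwise $\E\sum_{f\le\nu}\gamma^f=(H-1)(1-\E\gamma^\nu)\ge3(H-1)/4$. Put $A=\E\sum_{f\text{ entrance}}\gamma^f$. Firings from $\mathsf X$ contribute $2A$ to the total. Firings from $\mathsf Y$ contribute at most $A$, since each directly follows an entrance. Thus $A\ge(H-1)/4$.

Let $w=\lceil8k_T/H\rceil$. Call an entrance in round $k$ \emph{short} if the token next leaves $\mathsf Y$ in a round $j\ge k-w$. Given the token's path up to the entrance, it leaves in round $j$ with probability $\pi_{jk}$. By Cauchy--Schwarz and \eqref{eq:fluct}, the entrance is short with conditional probability at most $4\sqrt w\,\delta_k$.

After an entrance that is not short, the token either spends $w$ full rounds at $\mathsf Y$ or never leaves. There are at most $k_T/w+1\le H/8+1$ such entrances. So \eqref{eq:token} and $H\ge20$ give
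\[
\bar u\ge\frac1{8\sqrt w}\E\sum_{f\text{ short}}\gamma^f\ge\frac1{8\sqrt w}\Big(\frac{H-1}4-\frac H8-1\Big)\ge\frac H{128\sqrt w}.
\]
Finally, $w\le4(T+1)/H+1\le5.2\max\{1,T/H\}$ and $128\sqrt{5.2}<300$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: one epoch.} Put $m=2^J$. Fix $x$, $\sg$ and an epoch $i$ with $\eps:=\eps_i\ge\bar\eps$. Condition on the history at the start of the epoch, so that $M$ is a constant. We apply Lemma~\ref{lem:key} to each phase with
\[
a=\max\{H\eps,\ \sg(M-M^*)\},\qquad\eta=\frac\eps{32\Lambda}.
\]
The events $A_n$ are certain, and the definitions of $\Delta$ and $\kappa$ are the same in all phases. The hypotheses give
\[
3\ell/\kappa=\max\{3072\Lambda\ell/(\mm\eps^2),\ 24\ell\thit\}\le m.
\]
In phase $j$, the parameter $\theta$ equals $\theta_j=\frac\eta2(2^{j+3}/\eps-1)$. Therefore
\[
\theta_0\le\frac1{8\Lambda},\qquad\theta_{j+1}\le3\theta_j,\qquad\theta_{J-1}\ge\frac m{32\Lambda}.
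\]

At the start of the epoch $Q\equiv M$, so Lemma~\ref{lem:span} gives $\Delta\le|q-M^*|+3\Lambda/32+1/4\le2\Lambda$. Call phase $j$ \emph{successful} if it ends with $\Delta\le\ell/\theta_j$. In phase $0$ take $d=2\Lambda$, and after a successful phase $j-1$ take $d=\ell/\theta_{j-1}$. In both cases $\theta_jd/\kappa\le3\ell/\kappa\le m$. So phase $j$ fails with conditional probability at most $e^{-\ell}/\kappa$.

If all phases succeed, the epoch ends with $\Delta\le32\Lambda\ell/m\le\eps^2/96<\eps/4$. Hence
\begin{equation}\label{eq:epoch}
\sg\big(Q(s)-q(s)\big)<\max\{H\eps_i,\ \sg(M-M^*)\}\qquad\text{for all }s.
\end{equation}
Summed over $x$, $\sg$, $i$ and $j$, the failure probability is at most $2NJ^2e^{-\ell}/\kappa\le NTe^{-\ell}\le\delta$. Assume from now on that no failure occurs.

\emph{Step 2: the sign search.} Suppose that $\sg(M-M^*)\ge H\eps_i$ in such an epoch. Taking $s=x$ in \eqref{eq:epoch} and using $q(x)=M^*$ gives $\sg(Q(x)-M)<0$. So the update moves $M$ toward $M^*$ whenever $|M-M^*|\ge H\eps_i$.

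Define $\eps_i$ by the same formula for all $i\ge0$, and let $d_i=\sum_{k\ge i}\eps_k$. Then $d_i=4\eps_i$ for even $i$ and $d_i=3\eps_i$ for odd $i$. In particular, $d_0=1/2$ and $d_{i+1}=d_i-\eps_i\ge2\eps_i$. Let $i_*$ be the first $i$ with $\eps_i<\bar\eps$. Since $\eps_J\le2^{-J/2}<\bar\eps$, we have $i_*\le J$.

Let $e_i$ be the value of $(1-\gamma)|M-M^*|$ after $i$ epochs. We show by induction that $e_i\le d_i$ for $i\le i_*$. This holds for $i=0$. Let $i<i_*$. If $e_i<\eps_i$, then $e_{i+1}\le2\eps_i\le d_{i+1}$. Otherwise the step has the correct direction, and $e_{i+1}=e_i-\eps_i\le d_{i+1}$.

Together with \eqref{eq:epoch} for both signs, this proves (b). The epochs from $i_*$ onward move $(1-\gamma)M$ by at most $d_{i_*}$ in total, whatever signs they produce. Therefore $e_J\le2d_{i_*}\le8\bar\eps$. Since $m=T/J^2$ and $J\le\log_2T$, this proves (a).

For the last assertion, take the least $J$ with $2^J\ge24\ell\thit$ and $8\bar\eps\le\eps$, and use $\ell=O(J+\ln(N/\delta))$.\hfill$\square$

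\subsection{Proof of Theorem~\ref{thm:minimax}}
Both parts use the standard two-point method, on states $x,y,z$ with initial state $y$. If $G(x)$ differs by more than $2\eps$ between two arms, then reliability forces the two laws of the observations to be at total variation distance at least $1/2$.

\emph{(a)} The reward is $1$ at $z$ and $0$ elsewhere. State $y$ moves to $x$ with probability $\rho$ and otherwise stays. State $x$ moves to $z$ with probability $p$ and otherwise to $y$. State $z$ moves to $y$ with probability $1/L$ and otherwise stays. The two arms have $p_0=1/(2L)$ and $p_1=(1+50\eps)p_0\le3/(4L)$.

The stationary law on $(y,x,z)$ is proportional to $(1,\rho,\rho pL)$, so $\mm\ge\rho/6$. We have $\E_z\tau_y=L$, $\E_x\tau_y=1+pL\le2$, $\E_y\tau_x=1/\rho$ and $\E_y\tau_z=(1+1/\rho)/p$. Hence $\thit=O(L/\rho)$. State $y$ minimizes $V$, because $V(y)=\gamma\rho V(x)/(1-\gamma+\gamma\rho)$ and $V(z)$ is a convex combination of $H$ and $V(y)$. Lemma~\ref{lem:span} now gives $\Lambda\le L$.

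Put $u=(1-\gamma+\gamma/L)^{-1}\in[L/2,L]$, $c=\gamma pu$ and $g=c/(1+c)$. For $M=Hg$, substitution in \eqref{eq:bellman} shows that $Q_M-M$ equals $(-g,0,u(1-g))$ on $(y,x,z)$. Hence $G(x)=g$. On the first arm $c\in[1/8,1/2]$, and on the second it is larger by the factor $1+50\eps\le3/2$. The two indices therefore differ by at least
\[
\frac{50\eps/8}{(3/2)(7/4)}>2\eps.
\]

The arms differ only in their transitions from $x$, and the expected number of these is at most $\rho T$. By the chain rule, the Kullback--Leibler divergence between the two laws is at most
\[
\rho T\,\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{2500\rho T\eps^2}L.
\]
Pinsker's inequality requires it to be at least $1/2$, which proves (a).

\emph{(b)} State $y$ moves to each of $x,z$ with probability $p/2$ and otherwise stays. Each of $x,z$ moves to $y$ with probability $p$, and otherwise to a uniform element of $\{x,z\}$. Then $\mm=1/4$ and $\thit=\Theta(1/p)$.

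Rewards are deterministic. On both arms $r(y)=1/2$, while $(r(x),r(z))$ is $(1,0)$ on the first and $(0,1)$ on the second. In both cases $Pr\equiv1/2$, so $V=r+\gamma H/2$ and $\Lambda=1$. On the first arm $G(x)=1$. On the second, $x$ minimizes $V$, and Lemma~\ref{lem:span} gives $G(x)=\gamma/2$. The observations coincide until the chain leaves $y$, which happens within $T$ pulls with probability at most $pT$. Hence $pT\ge1/2$.\hfill$\square$

\end{document}
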